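# The Approximability of Imbalanced Point Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imbalanced point clustering fits $k$ centers to $n$ points in $\mathbb R^d$ so as to minimize the sum, over the clusters, of the mean distance to the center. We determine how well this loss can be approximated for every fixed $k\ge4$. A factor of $O(n^{1-1/(k-2)})$ is achievable in polynomial time, and a factor of $n^{1-1/(k-2)-\varepsilon}$ is NP-hard. The hardness comes from the rule that every point joins its nearest center. When the algorithm also chooses the assignment, we give a polynomial-time constant-factor approximation for arbitrary $k$ and in every metric space. It applies to every fixed power of the distance and every nondecreasing doubling normalization by cluster size, and in particular to the sum of cluster variances. We also show that a constant factor is the best possible for mean distances.

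## 1 Introduction

The $k$-median and $k$-means objectives give each cluster an influence that grows with its size, so they may split a large cluster rather than detect a small one. A natural remedy is to divide the cost of each cluster by its size. This paper asks whether the resulting loss can be minimized with a provable guarantee.

**Previous work.** Denisov, Feldman, Dolev and Segal [6] proposed this loss for imbalanced data without labels. They state a bi-criteria guarantee for it, which uses more than $k$ centers. For $k$ centers they pass to a relaxation that divides by the squared logarithm of the cluster size. They approximate the relaxation within $2\log^2(n+1)$, in $O(n^{k+1}dk)$ time, by trying all $k$-subsets of the input. They note that this search has no guarantee for the original loss, and they list better approximations as future work. For the original loss with $k$ centers, the only earlier bound we know is the factor $O(n)$ that follows from approximating $k$-median.

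Inaba, Katoh and Imai [10] considered partitions in which a cluster $S$ with centroid $\bar p$ costs $|S|^{\alpha-1}\sum_{p\in S}\|p-\bar p\|^2$, and treated $\alpha=1,2$. The case $\alpha=0$ is the sum of variances. Other objectives that depend on the cluster structure include the sum of radii [4], which now has an approximation scheme [7], and the norm objectives of Herold, Kipouridis and Spoerhase [9]. In the last two settings, adding a point to a cluster never lowers its cost. In ours it can.

**Novelty.** We give matching upper and lower bounds on the exponent of the approximation factor for the original loss of [6]. We then show that the factor drops to a constant when the nearest-center rule is removed. To our knowledge, this is the first polynomial-time constant-factor approximation, with $k$ part of the input, for the sum of mean distances or the sum of variances.

Several tools come from earlier work. Our first algorithm extends the exhaustive search of [6]. The lower bound is in the spirit of the hardness of separation by two halfspaces [3, 14]. Its new ingredient is that the Voronoi diagram of four nearly cocircular centers is rigid.

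The constant-factor algorithm uses the Lagrangian method of Jain and Vazirani [11], with an ordered pruning step as in [2, 4, 9]. Charging a facility for its nearest points is an idea of [8, 12]. Rounding two solutions through a knapsack problem over stars appears in [1, 13]. Our facilities scale distances by different weights, and this leads to forests of unbounded depth in place of stars.

### 1.1 Paper structure

Section 1.2 defines the losses, and Section 1.3 explains the source of the difficulty. Section 2 states the results. Sections 3 and 4 conclude and list what remains open.

Appendix A gives the algorithms. Appendices B and C prove the upper and lower bounds for the nearest-center loss, and Appendix D treats inputs in a hyperplane. Appendices E and F prove the constant-factor guarantee, and Appendix G rules out an approximation scheme.

### 1.2 Objective functions

**Notations.** The input is a set $P$ of $n>k$ distinct points. We write $\|\cdot\|$ for the Euclidean norm and $\log$ for $\log_2$. For a function $f$ and a set $S$, we put $f(S)=\sum_{x\in S}f(x)$. Running times count operations on real numbers. All hard instances have rational coordinates.

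**Definition 1 (Loss function [6]).** For finite $P,C\subset\mathbb R^d$, assign each point of $P$ to a nearest center in $C$. Call the set $P_c$ assigned to $c$ the *cell* of $c$, and set
$$\ell(P,C)=\sum_{c\in C}\frac1{|P_c|+1}\sum_{p\in P_c}\|p-c\|.$$
Let $\mathrm{opt}$ be the infimum of $\ell(P,C)$ over $|C|\le k$.

Our results hold however ties are broken. Requiring exactly $k$ centers changes nothing, since a center may have an empty cell.

**Definition 2 (Partition loss).** Let $P$ lie in a metric space, and let $z\ge1$. Let $g:\{1,2,\dots\}\to(0,\infty)$ be nondecreasing and $\Gamma$-*doubling*, meaning that $g(2s)\le\Gamma g(s)$ for all $s$. The *partition loss* of a partition of $P$ into at most $k$ nonempty sets $P_i$, with centers $c_i$ in the space, is
$$\sum_i\frac1{g(|P_i|)}\sum_{p\in P_i}\mathrm{dist}(p,c_i)^z .$$

With $z=1$, the choices $g(s)=s+1$ and $g(s)=\log^2(s+1)$ give the two losses of [6] without the nearest-center rule. With $z=2$ and $g(s)=s^{1-\alpha}$ we get the objectives of [10] for $0\le\alpha\le1$. In all these cases $\Gamma\le4$.

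### 1.3 Motivation

Let $k=2$. On a line, place $q^2$ points very close to $0$, $q$ points very close to $1$, and one point at $2$. Putting the last point with the large group gives partition loss $O(1/q^2)$. In contrast, $\ell$ is always $\Omega(1/q)$: either one of the groups has no nearby center, or the last point joins the small group. Thus the cell of a single point can change the loss by a polynomial factor.

The exponent in our bounds arises as follows. Put $q=n^{1/(k-2)}$, and sort the optimal clusters by size into the $k-2$ ranges between consecutive powers of $q$. If a range is empty, we can afford to remove the centers of smaller clusters that lie near larger ones. If the lowest or the highest range holds only one cluster, a radial shift of the centers keeps distant points out of the small cells. So a hard instance needs a cluster in every range and a second cluster in both extreme ranges. That takes exactly $k$ clusters.

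## 2 Theoretical results

**Definition 3 ($\alpha$-approximation).** For either loss, an $\alpha$-*approximation* is a solution with at most $k$ centers whose loss is at most $\alpha$ times the infimum over all such solutions.

### 2.1 Main results

The first two theorems give the threshold for Definition 1. The dimension is part of the input. The proofs are in Appendices B and C.

**Theorem 1.** For every fixed $k\ge4$, Algorithm 1 computes an $O(n^{1-1/(k-2)})$-approximation for $\ell$ in $O(n^{k+1}d\log n)$ time.

**Theorem 2.** For every fixed $k\ge4$ and $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}$ within a factor of $n^{1-1/(k-2)-\varepsilon}$.

When $k$ is part of the input, it follows that the factor $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. The factor $O(n)$ obtained from $k$-median is then essentially optimal.

One unused coordinate changes the threshold, although the problem remains polynomially hard. See Appendix D.

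**Theorem 3.** Fix $k\ge4$ and $\varepsilon>0$, and consider inputs $P\subset\mathbb R^{d-1}\times\{0\}$ with centers in $\mathbb R^d$. An $O(\sqrt n)$-approximation for $\ell$ can be computed in polynomial time, and approximating $\mathrm{opt}$ within $n^{1/2-\varepsilon}$ is NP-hard.

The last two theorems concern Definition 2, with $k$ part of the input. See Appendices E–G.

**Theorem 4.** In every metric space, Algorithm 2 computes a $2^{O(z)}\Gamma^2$-approximation for the partition loss. It is deterministic, and its running time is polynomial in $n$ with an exponent independent of $k$.

**Theorem 5.** For some constant $\alpha>1$, it is NP-hard to approximate the optimal Euclidean partition loss with $z=1$ and $g(s)=s+1$ within a factor of $\alpha$.

## 3 Conclusion

Under the nearest-center rule, exhaustive search followed by one radial shift attains the best exponent for every fixed $k\ge4$, unless $\mathrm P=\mathrm{NP}$. Without that rule, the full normalization by cluster size admits a constant-factor approximation, and no logarithmic relaxation is needed.

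## 4 Future work and limitations

We do not determine the threshold for $k=2,3$. For these values, our analysis with the parameters of $k=4$ gives the upper bound $O(\sqrt n)$. Our hard instances have unbounded dimension, so the case of fixed $d$ and large $k$ is also open. We have not optimized the constants, which are large, and we report no experiments.

## A Algorithms

### A.1 Nearest-center loss

**Algorithm 1: Shift-Search$(P,k)$; see Theorem 1.**

1. Compute $W=\min_{A\subseteq P,\,|A|=k}\sum_{p\in P}\min_{a\in A}\|p-a\|$.
2. Let $H=\{0\}\cup\{\pm2^jW: j\in\mathbb Z,\ |j|\le2\lceil\log n\rceil\}$.
3. For every $A\subseteq P$ with $1\le|A|\le k$, every *pivot* $o\in A$ and every *shift* $h\in H$, form the candidate
$$\{o\}\cup\Big\{a+h\frac{o-a}{\|o-a\|}: a\in A\setminus\{o\}\Big\}.$$
4. Return a candidate of smallest loss.

### A.2 Partition loss

Let $w(s)$ be the smallest integer power of $3^z$ that is at least $1/g(s)$. Call $s\in\{1,\dots,n\}$ *principal* if no smaller size has the same value of $w$.

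A *facility* $i$ consists of a point $a_i\in P$ and a principal size $s_i$. Its *weight* is $w_i=w(s_i)$. Its *ball* $B_i$ is a set of $s_i$ points of $P$ nearest to $a_i$, and its *radius* $r_i$ is their largest distance from $a_i$. Define opening costs, connection costs and the cost of a set $S$ of facilities by
$$f_i=s_iw_ir_i^z,\qquad c_{ip}=w_i\max\{\mathrm{dist}(p,a_i),r_i\}^z,\qquad \Phi(S)=f(S)+\sum_{p\in P}\min_{i\in S}c_{ip}.$$

**Algorithm 2: Partition$(P,k,g,z)$; see Theorem 4.**

1. Run the procedure of Lemma 4 for every $U=2^jx$, where $x$ is a positive opening or connection cost and $0\le j\le\lceil\log 2n\rceil$. Among the outputs with at most $k$ facilities, let $S$ minimize $\Phi$.
2. Scan $S$ by increasing radius. *Keep* a facility unless its ball meets the ball of an already kept facility of the same weight. In that case the kept facility is its *substitute*. A kept facility is its own substitute.
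3. Assign each $p$ to the kept facility of smallest weight whose ball contains it. If there is none, assign $p$ to the substitute of a facility $i\in S$ that minimizes $c_{ip}$.
4. Scan the kept facilities by decreasing weight. If facility $j$ holds fewer than $s_j/2$ points, *dissolve* it as follows. Match each of its points $p$ with a distinct $p'\in B_j$ that lies in a kept ball of smaller weight. Move $p$ to the kept facility $i$ of largest weight subject to $w_i<w_j$ and $p'\in B_i$.
5. Return the remaining clusters, with centers $a_i$.

## B Analysis of Algorithm 1

In Appendices B–D, hidden constants may depend on $k$. Put
$$q=n^{1/(k-2)},\qquad \rho=n/q=q^{k-3},\qquad K=100.$$
Then $\rho\ge q$ and $\rho^2\ge n$.

### B.1 Setup

Since $n>k$, we have $\mathrm{opt}>0$. Fix a solution of loss at most $2\,\mathrm{opt}$, and scale the space so that its loss is $1$. It suffices to exhibit a candidate of loss $O(\rho)$.

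Let the nonempty cells of this solution be $P_1,\dots,P_{k'}$, with centers $c_i$ and sizes $m_1\le\dots\le m_{k'}$. Let $a_i$ be a point of $P_i$ nearest to $c_i$, and put $\Delta(p)=\|p-a_i\|$ for $p\in P_i$. From $\sum_{p\in P_i}\|p-c_i\|\le2m_i$ we get $\|a_i-c_i\|\le2$. Hence
$$\Delta(P_i)\le4m_i,\qquad \Delta(p)\le\|p-a_j\|+4\quad\text{for all }p\text{ and }j.\tag{1}$$

In particular $1/2\le W\le4n$. The set attaining $W$ is a candidate of loss at most $W$, so we may assume that $n$ is large. Then, for every $h_0\in[1,n^2/2]$, the set $H$ contains shifts of both signs with absolute value in $[h_0,2h_0]$. We may also assume $k'\ge2$, since otherwise $\{a_1\}$ has loss at most $4$.

If $b=a+h(o-a)/\|o-a\|$, then expanding squares gives, for every $p$ and every real $h$,
$$\|p-b\|^2-\|p-o\|^2=\Big(1-\frac h{\|o-a\|}\Big)\Big(\|p-a\|^2-\|p-o\|^2-h\|o-a\|\Big).\tag{2}$$

The *cost* of a cell is its term in $\ell$.

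**Lemma 1.** Let $I$ be a set of indices such that the points $a_i$, $i\in I$, are more than $2h+16$ apart. Let $\|b_i-a_i\|\le h$, and let $V_i$ be the cell of $b_i$ among the centers $\{b_j\}_{j\in I}$. If $\|p-b_i\|\le\alpha+\beta(p)$ for all $p\in V_i$, with $\alpha,\beta\ge0$, then $V_i$ costs at most $\alpha+2\beta(V_i)/m_i$.

*Proof.* By (1), at least half the points of $P_i$ have $\Delta(p)\le8$. They are within $h+8$ of $b_i$ and farther than that from every other center. Thus $|V_i|\ge m_i/2$. ∎

There are fewer than $k^2$ distances $\|a_i-a_j\|$. So we can choose $r\in[8K^{k^2}\rho,\,8K^{2k^2}\rho]$ such that none of them lies in $(r,Kr]$. The relation $\|a_i-a_j\|\le r$ is then an equivalence relation on the indices. The *representative* of a class is its largest index, and it also represents the points of all clusters in the class. We identify an index $i$ with $a_i$ when speaking of distances.

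Suppose we use all representatives as centers, each moved by at most $2r$. Then every $p$ is within $\Delta(p)+3r$ of a center, and Lemma 1 gives
$$\mathrm{cost}(V_i)=O\big(\rho+\Delta(V_i)/m_i\big).\tag{3}$$

### B.2 Removing centers

**Lemma 2.** Let $J<J'\le k'$ be indices with no representative strictly between them, and let $D\ge r$. Call a representative *large* if its index is at least $J'$, and *small* otherwise. There is a set $I$ of representatives that contains all large ones, contains no small one within distance $D$ of a large one, and has the following properties for all centers $\{b_i\}_{i\in I}$ with $\|b_i-a_i\|\le2r$.

(a) Each cell $V_i$ costs $O\big(\rho+\Delta(V_i)/m_i+Dm_J/m_{J'}\big)$.

(b) If $i$ is small, each $p\in V_i$ lies in $P_1\cup\dots\cup P_J$ or has $\Delta(p)>D$.

*Proof.* Choose $R\in[D,K^kD]$ such that no small representative has its distance to the set of large ones in $(R,KR]$. Remove the small representatives for which this distance is at most $R$, and let $I$ be the rest.

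A point whose representative remains is within $\Delta(p)+3r$ of a center. There are at most $km_J$ other points, and each is within $\Delta(p)+3r+R$ of a center. Lemma 1 now gives (a) for large $i$.

Let $i\in I$ be small, and suppose that $p\in V_i$ has a large or removed representative. Then $p$ is within $\Delta(p)+r+R$ of some large $a_l$, and $\|a_l-a_i\|>KR$. Since $r\le R$,
$$(K-4)R-\Delta(p)<\|p-b_i\|\le\|p-b_l\|\le\Delta(p)+4R.$$
So $\Delta(p)>R\ge D$, which proves (b). It also shows that every $p\in V_i$ has $\|p-b_i\|\le2\Delta(p)+3r$, so (a) follows from Lemma 1. ∎

### B.3 Proof of Theorem 1

There are $O(n^k\log n)$ candidates, and each is evaluated in $O(nd)$ time. It remains to bound the loss.

**Case 1: $m_2<q$.** Use the pivot $a_{k'}$ and a shift $h\in[-2r,-r]$, which moves the other representatives away from the pivot. For $p\in P_{k'}$ and any other representative $a$, (1) gives
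$$\|p-a_{k'}\|^2-\|p-a\|^2\le8\Delta(p)\le32n<Kr^2<|h|\,\|a-a_{k'}\|.$$
By (2), all of $P_{k'}$ lies in the pivot's cell, whichever other representatives we retain. Put $N=m_{k'-1}$. Since $m_{k'}\ge n/k$, we get
$$\Delta(V_{k'})/m_{k'}\le4k,\qquad \Delta(V_i)\le4kN\quad(i\ne k').\tag{4}$$
If $N\le\rho$, retain all representatives and apply (3).

Otherwise $N>m_2$, so $k'\ge4$. There are at most $k-3$ steps from index $2$ to index $k'-1$. Hence some $J$ with $2\le J\le k'-2$ satisfies
$$m_{J+1}/m_J\ge(N/q)^{1/(k-3)}\ge N/\rho .$$
The last inequality holds because $qN^{k-4}\le qn^{k-4}=\rho^{k-3}$.

Apply Lemma 2 with $J'=J+1$ and $D=\max\{r,4N\}=O(N)$. Then $Dm_J/m_{J'}=O(\rho)$, and we only need to bound $\Delta(V_i)/m_i$ for $i\ne k'$.

If $i$ is large, then $m_i\ge N/\rho$, and (4) bounds the ratio by $4k\rho$. Suppose $i$ is small. Every point outside $P_{k'}$ has $\Delta(p)\le4N\le D$, so (b) gives $V_i\subseteq P_1\cup\dots\cup P_J$. Since $m_J\le\rho\,m_{J+1}/N\le\rho$, we get $\Delta(V_i)\le4k\rho$.

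**Case 2: $m_2\ge q$.** Now every cell with $i\ge2$ satisfies
$$\Delta(V_i)/m_i\le4n/q=4\rho.\tag{5}$$
If $m_1\ge q$, or if $1$ is not a representative, then (3) with shift $0$ finishes the proof. So assume that $m_1<q$ and that $\{1\}$ is a class. Let $t$ be the number of other classes, so $1\le t\le k-1$, and put
$$y=\max\{1,\ q^{1-(k-3)/t}\}.$$

**Case 2a: some $i\ge2$ has $\|a_i-a_1\|\le m_i/y$.** Let $l$ be the representative of $i$. There are at most $t$ steps between consecutive representatives from $1$ to $l$. So some consecutive representatives $J<J'\le l$ have $m_{J'}/m_J\ge(m_i/q)^{1/t}$.

Apply Lemma 2 with $D=r+m_i/y$ and shift $0$. Index $1$ is removed, since it is small and within $D$ of the large representative $l$. Moreover,
$$\frac{Dm_J}{m_{J'}}\le r+\frac{m_i}y\Big(\frac q{m_i}\Big)^{1/t}\le r+\frac ny\Big(\frac qn\Big)^{1/t}=r+\frac{\rho\,q^{1-(k-3)/t}}y\le r+\rho .$$
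By (a) and (5), the loss is $O(\rho)$.

**Case 2b: $m_i<y\|a_i-a_1\|$ for all $i\ge2$.** Let $\pi$ be the number of unordered pairs of indices that share a class. We claim that $y^{\pi+1}\le q$:

- If $t=k-1$, then $\pi=0$ and $y=q^{2/(k-1)}$.
- If $t=k-2$, then $\pi\le1$ and $y=q^{1/(k-2)}$.
- If $t\le k-3$, then $y=1$.

The $\pi+1$ disjoint intervals $(8(Ky)^s,8(Ky)^{s+1}]$, $0\le s\le\pi$, therefore lie in $(0,r]$. One of them, say $(r',Kyr']$, contains no distance $\|a_i-a_j\|$. Note that $r'\ge8$ and $yr'=O(q)=O(\rho)$.

Form classes and representatives anew, with $r'$ in place of $r$. The set $\{1\}$ is still a class. Use all the new representatives, the pivot $a_1$, and a shift $h\in[21yr',42yr']$.

Let $p\in P_i$ with $i\ge2$, and let $a$ be its representative. Put $D=\|a-a_1\|>Kyr'$ and $R=\|p-a\|$. Then
$$R\le4m_i+r'\le4y(D+r')+r'\le5yD.$$
By (1), $\|p-a_1\|\ge R-2r'$, and so
$$R^2-\|p-a_1\|^2\le4r'R\le20yr'D<hD.$$
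Since $h<D$, identity (2) shows that $p$ is not in the pivot's cell. Hence $V_1\subseteq P_1$ and $\Delta(V_1)/m_1\le4$.

Every point is within $\Delta(p)+r'+h$ of a center, and $Kyr'\ge2h+16$. Lemma 1 and (5) bound the loss by $O(\rho)$. ∎

## C Hardness of the nearest-center loss

We reduce from deciding whether a graph $G=(V,E)$ is 3-colorable. Let $\nu=|V|$, which we may take to be large.

### C.1 The instance

Let $d=\nu+3$. The coordinates are indexed by $1,2,3$ and by the vertices of $G$, with unit vectors $e_1,e_2,e_3$ and $e_i$ for $i\in V$. Fix a sufficiently small rational constant $\eta>0$ and an integer constant $C\ge3$. Put
$$L=k-2,\qquad q=\nu^C,\qquad\lambda=q^{-L},\qquad\delta=\eta/d.$$

**Sites.** There are $k$ sites, each with a *level*.

- The four *corners* are $\sigma e_1+\tau e_2$ for $\sigma,\tau\in\{\pm1\}$. A corner is *heavy*, with level $L$, if $\sigma=\tau$. Otherwise it is *light*, with level $1$.
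- For $2\le j\le k-3$, the *chain site* $(1+\frac j{4k})e_3$ has level $j$.

Within distance $\lambda$ of each site of level $j$, place a *pile* of $q^j$ distinct points.

The sites are $\Omega(1)$ apart. They also have the following property.

(P) If a site $a$ has level $j\le L-2$, then some site of level $j+1$ is closer to $a$ than every site of level at least $j+2$, by a margin of $\Omega(1)$.

For a chain site, take the next chain site. For a light corner, take the first chain site. Its distance is at most $\sqrt{2+25/16}<2$, later chain sites are farther, and the heavy corners are at distance $2$.

**Probes.** Write points as $(x_1,x_2,x)$, where $x$ holds the remaining coordinates. The *wall probes* are the points $\pm(\beta,s,x)$ and $\pm(s,\beta,x)$ for the following parameters:

- *tight:* $\beta=\eta\lambda$, $s\in\{1,3\}$, and $x\in\{0,\pm e_3/4\}$;
- *loose:* $\beta=11\lambda$, $s=1$, and $x=\pm e_i$ with $i\in V$.

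For every edge $ij$ and $\sigma\in\{\pm1\}$, the *edge probes* are
$$\big(9\sigma\lambda,\ -9\sigma\lambda,\ -e_3\pm(e_i-e_j)\big).$$

The input $P$ consists of the piles and the probes. There are $O(\nu^2)\le q$ probes, so $n=\Theta(q^L)$.

Each probe has norm at most $4$ and is at distance at least $1/2$ from every site. Its squared distance to a chain site $\zeta e_3$ exceeds its squared distance to the nearest corner by at least $1/2-O(\lambda)$. Indeed, up to $O(\lambda)$, the difference is $2s-2+\zeta^2-2\zeta x_3$ with $|x_3|\le1/4$ for a wall probe, and $(\zeta+1)^2-3$ for an edge probe.

Consequently, if there is exactly one center within $\delta$ of each site and no other center, then every pile goes to its own center and every probe goes to a corner center.

### C.2 Rigidity of the four corners

Any four centers indexed by $\sigma,\tau\in\{\pm1\}$ can be written uniquely as
$$c_{\sigma\tau}=o+\sigma u+\tau v+\sigma\tau w.$$
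Define affine functions of $p$ by
$$X=u\cdot(p-o)-v\cdot w,\qquad Y=v\cdot(p-o)-u\cdot w,\qquad Z=w\cdot(p-o)-u\cdot v .$$
Then $\|p-c_{\sigma\tau}\|^2+2(\sigma X+\tau Y+\sigma\tau Z)$ does not depend on $\sigma,\tau$. So the heavy center $c_{\tau\tau}$ is at least as close to $p$ as both light centers if and only if
$$\tau X+Z\ge0\quad\text{and}\quad\tau Y+Z\ge0.\tag{6}$$
It is strictly closer if both inequalities are strict.

**Lemma 3.** Suppose that each $c_{\sigma\tau}$ is within $\delta$ of its corner and that every probe is assigned to a heavy center. Then $G$ is 3-colorable.

*Proof.* The hidden constants in this proof are absolute. Each of $o$, $w$, $u-e_1$ and $v-e_2$ is a signed average of the four displacements, so it has norm at most $\delta$.

Let $X_0,Y_0,Z_0$ be the values of $X,Y,Z$ at the origin. Let $u',v'$ be $u,v$ without their first two coordinates. Put
$$\xi:=Z_0+u_2+v_1=-w\cdot o-(u_1-1)v_1-(v_2-1)u_2-u'\cdot v',\tag{7}$$
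and let $\gamma=\eta\lambda+|\xi|$.

A wall probe with outer sign $\tau$ is closer to $c_{\tau\tau}$ than to the other heavy center, so it satisfies (6) with that $\tau$. Combining the two signs gives
$$|X_0+w\cdot p|\le u\cdot p+Z_0\quad\text{for }p=(\beta,s,x),\tag{8}$$
$$|Y_0+w\cdot p|\le v\cdot p+Z_0\quad\text{for }p=(s,\beta,x).\tag{9}$$

Take the tight probes with $x=0$. The right-hand sides are nonnegative, so $su_2+Z_0$ and $sv_1+Z_0$ are both at least $-2\eta\lambda$. Adding these inequalities gives
$$(2-s)Z_0+s\xi\ge-4\eta\lambda .$$
With $s=1$ and $s=3$ we obtain $|Z_0|\le4\gamma$. Then $u_2,v_1\ge-6\gamma$ and $u_2+v_1\le5\gamma$, so $u_2,v_1=O(\gamma)$.

Now (8) gives $X_0+sw_2=O(\gamma)$ for $s=1,3$, whence $X_0,w_2=O(\gamma)$. In the same way (9) gives $Y_0,w_1=O(\gamma)$. The tight probes with $x=\pm e_3/4$ then give $u_3,v_3,w_3=O(\gamma)$. Finally, (8) for the loose probes gives
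$$|u_i|+|w_i|\le11\lambda+O(\gamma)\qquad(i\in V).\tag{10}$$

Substituting these bounds into (7), we get
$$|\xi|\le\delta\big(\|w\|+|v_1|+|u_2|+\|u'\|\big)=O\big(\delta d(\lambda+\gamma)\big)=O\big(\eta(\lambda+\gamma)\big).\tag{11}$$
For small $\eta$, this implies $\gamma=O(\eta\lambda)$. By (10), every $u_i$ with $i\in V$ lies in $[-12\lambda,12\lambda]$.

For an edge $ij$, choose the sign of $y=\pm(e_i-e_j)$ so that $w\cdot y\le0$. At the two edge probes with this $y$,
$$Z\le O(\eta\lambda),\qquad X=9\sigma\lambda+u\cdot y+O(\eta\lambda),\qquad Y=-9\sigma\lambda+v\cdot y+O(\eta\lambda).$$
Suppose $|u\cdot y|\le8\lambda$. The first inequality of (6) then forces $\tau=\sigma$. The second gives $\sigma\,v\cdot y\ge9\lambda-O(\eta\lambda)>0$ for both values of $\sigma$, which is impossible.

Hence $|u_i-u_j|>8\lambda$ on every edge. Cutting $[-12\lambda,12\lambda]$ into three intervals of length $8\lambda$ gives a proper 3-coloring. ∎

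### C.3 Proof of Theorem 2

**If $G$ is 3-colorable, then $\mathrm{opt}=O(\nu^2\lambda)$.** Write the coloring as a vector $\chi\in\{-10,0,10\}^V$. Put a center on each chain site, and define the corner centers by
$$o=w=0,\qquad u=e_1+\lambda\chi,\qquad v=e_2+\lambda\chi .$$
Each center is within $O(\sqrt\nu\lambda)\le\delta$ of its site, and $|Z|\le100\nu\lambda^2<\eta\lambda$ everywhere.

At every probe, $X$ and $Y$ have the same sign and absolute value at least $\eta\lambda$. For wall probes this uses $|\chi_i|\le10<11$, and for edge probes it uses $|\chi_i-\chi_j|\ge10>9$. So (6) holds strictly for some $\tau$, and every probe lies in a cell of at least $q^L$ points. The probes contribute $O(\nu^2\lambda)$ to the loss, and the piles contribute $O(\sqrt\nu\lambda)$.

**If $G$ is not 3-colorable, then $\mathrm{opt}=\Omega(\delta/q)$.** Take any set of at most $k$ centers. Call a site *served* if it has a center within distance $\delta$.

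If all sites are served, each has exactly one center. By Lemma 3, some probe lies in the cell of a light center. That cell has at most $2q$ points, so it costs $\Omega(1/q)$.

Otherwise, let $a$ be an unserved site of largest level $j$. Let $p$ be in its pile, and let $c$ be the center of $p$. Then $\|p-c\|\ge\delta/2$. We claim that the cell of $c$ has $O(q^{j+1})$ points. This is trivial if $j\ge L-1$.

If $j\le L-2$, let $a'$ be the site given by (P). It is served, so $\|c-a\|\le\|a'-a\|+\delta+2\lambda$. Suppose the cell contained a point from the pile of a site $a''$ of level at least $j+2$. Since $a''$ is served, we would have $\|c-a''\|\le\delta+2\lambda$. Together these inequalities contradict (P), which proves the claim.

The $q^j$ points in the pile of $a$ therefore contribute $\Omega(\delta/q)$ to the loss.

**The gap.** The ratio between the two bounds is $\Omega(q^{L-1}/\nu^3)$. Since $n=\Theta(q^L)$ and $q=\nu^C$, it exceeds $n^{1-1/L-\varepsilon}$ for a large enough constant $C$. The instance has polynomial size. ∎

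## D Inputs in a hyperplane

*Proof of Theorem 3.* **Upper bound.** Try every $A\subseteq P$ with $1\le|A|\le k$, every subset of $A$, and every $h\in H$. Add $he_d$ to the points of the subset, and return the best resulting set of centers.

We use the setup of Section B.1, with $n\ge k^2$. Call $i$ *large* if $m_i\ge\sqrt n$, and *small* otherwise. Keep a maximal set of large $a_i$ that are more than $16$ apart. Add the center $a_j+he_d$ for every small $j$, where $30\sqrt n\le h\le60\sqrt n$.

Let $p$ belong to a large cluster, and let $R$ be its distance to the nearest kept large center. Then $R\le\Delta(p)+16\le20n$. By (1), every small $j$ satisfies
$$R^2-\|p-a_j\|^2\le40R<h^2.$$
So the cells of the raised centers contain only points of small clusters. Each such cell costs at most $h+4k\sqrt n$.

The cell of a kept large $a_i$ contains all $p\in P_i$ with $\Delta(p)\le8$, and hence at least $\sqrt n/2$ points. Every point is within $\Delta(p)+h$ of some center, so this cell costs at most $h+8\sqrt n$. The total is $O(\sqrt n)$.

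**Lower bound.** Use the instance of Appendix C with $L=2$, give every chain site level $2$, and append a zero coordinate. Property (P) is vacuous. The colorable case and the case of an unserved site are unchanged.

Suppose all sites are served. If some corner center is farther than $\delta/q$ from its site, its cell costs $\Omega(\delta/q)$. This is because $\lambda=q^{-2}\le\delta/(2q)$ and the pile makes up at least half of the cell.

Otherwise, (7) directly gives $|\xi|\le4\delta^2/q^2\le\eta\lambda$. This replaces (11), the only step of Lemma 3 that the new coordinate affects. So if $G$ is not 3-colorable, a probe lies in a light cell as before. The gap is $\Omega(q/\nu^3)$ with $n=\Theta(q^2)$. ∎

## E Facility location with weighted facilities

Put $\kappa=3^{z-1}$. For facilities $i,j$ and points $p,p'$, the triangle inequality gives
$$\max\{\mathrm{dist}(p,a_i),r_i\}\le\mathrm{dist}(p,a_j)+\mathrm{dist}(p',a_j)+\max\{\mathrm{dist}(p',a_i),r_i\}.$$
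Hence
$$w_i\le w_j\quad\Longrightarrow\quad c_{ip}\le\kappa\,(c_{jp}+c_{jp'}+c_{ip'}).\tag{12}$$
This one-sided inequality is the only property of the costs used in this appendix. Let $F$ be the set of facilities, and let $\Phi^*=\min_{|S|\le k}\Phi(S)$.

**Lemma 4.** Given $U\ge\Phi^*$ with $U>0$, we can compute in polynomial time a set $S$ of at most $k$ facilities with $\Phi(S)\le109\kappa^2U$.

### E.1 A lemma on forests

**Lemma 5.** Consider a rooted forest with bipartition $(S_1,S_2)$ and vertex weights $\gamma\ge0$. Let $t=|S_2|-|S_1|$, and let $D$ be an integer with $1\le D\le t/2$. We can find in polynomial time a set $X\subseteq S_2$, with neighborhood $N(X)$, such that $|X|-|N(X)|\ge D$ and
$$\gamma\big(X\cup N(X)\big)\le\frac{8D}t\,\gamma(S_1\cup S_2)+\max_{i\in S_1}\gamma(i).$$

*Proof.* The *surplus* of a vertex set $T$ is $|T\cap S_2|-|T\cap S_1|$. Call $T$ *closed* if it contains $N(T\cap S_2)$. It suffices to find a closed set with surplus at least $D$ and weight within the stated bound.

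Process the vertices $i\in S_1$ by decreasing depth. If the current subtree of $i$ has surplus $e\ge1$, record it as a *piece* and delete all its vertices except $i$.

After a vertex is processed, its subtree has surplus at most $0$. So when $i$ is processed, each of its *branches*, meaning the subtrees of its children, has surplus at most $1$. A piece of surplus $e$ therefore has at least $e+1$ branches of surplus exactly $1$. At the end, every remaining tree has surplus at most $1$. Record those of surplus $1$ as pieces too.

Every piece is closed, because a vertex of $S_1$ is deleted only together with its parent. A vertex of $S_2$ lies in at most one piece, and a vertex of $S_1$ in at most two. Each deletion lowers the total surplus by $e+1\le2e$. Thus the pieces have total surplus at least $t/2$ and total weight at most $2\gamma(S_1\cup S_2)$.

Sort the pieces by increasing ratio of weight to surplus. Take whole pieces in this order as long as their total surplus stays at most $D$. Let $D'$ be the surplus still missing. If $D'>0$, the next piece $T$ has surplus $e>D'$. By the sorted order, the weight of the whole pieces taken, plus $(D'/e)\gamma(T)$ when $D'>0$, is at most $(4D/t)\gamma(S_1\cup S_2)$.

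If $D'>0$, then $e\ge2$, so $T$ has a root $i\in S_1$. Add $i$ and the $D'+1$ lightest branches of $T$ of surplus $1$. This set is closed and has surplus $D'$. Its weight is at most
$$\gamma(i)+\frac{D'+1}{e+1}\gamma(T)\le\gamma(i)+\frac{2D'}e\gamma(T).$$
The chosen sets are disjoint within $S_2$, so their union has surplus at least $D$. It is closed and satisfies the weight bound. ∎

### E.2 Proof of Lemma 4

Delete all facilities with $f_i>U$. This does not change $\Phi^*$.

**Step 1: a price per facility.** For any $\lambda\ge0$ we compute a set $S_\lambda$ with
$$\Phi(S_\lambda)\le3\kappa\big(U+\lambda(k-|S_\lambda|)\big).\tag{13}$$

Following [11], raise numbers $\alpha_p$, $p\in P$, from $0$ at unit rate. Facility $i$ becomes *paid* when $\sum_p(\alpha_p-c_{ip})^+$ reaches $f_i+\lambda$. The number $\alpha_p$ stops growing as soon as $\alpha_p\ge c_{jp}$ for some paid facility $j$, called the *witness* of $p$.

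At the end, $\sum_p(\alpha_p-c_{ip})^+\le f_i+\lambda$ for every $i$. Summing over an optimal solution gives $\sum_p\alpha_p\le U+\lambda k$.

Say that $p$ *contributes* to $i$ if $\alpha_p>c_{ip}$. Scan the paid facilities by increasing weight. Put a facility into $S_\lambda$ unless it shares a contributor with one already there. The numbers $\alpha_p$ of the contributors to $S_\lambda$ then pay exactly for their connections and for $f(S_\lambda)+\lambda|S_\lambda|$.

Let $p$ be any other point, with witness $j$. If $j\in S_\lambda$, then $p$ connects at cost at most $\alpha_p$. Otherwise some $i\in S_\lambda$ with $w_i\le w_j$ shares a contributor $p'$ with $j$. The number $\alpha_{p'}$ stopped no later than the moment $j$ was paid, so $c_{jp'},c_{ip'}<\alpha_{p'}\le\alpha_p$. By (12), $c_{ip}\le3\kappa\alpha_p$.

Altogether $\Phi(S_\lambda)+3\kappa\lambda|S_\lambda|\le3\kappa\sum_p\alpha_p$, which gives (13).

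**Step 2: two solutions.** If $\lambda=0$ yields at most $k$ facilities, return them. By (13), $\lambda=2U$ always yields at most $k$. So, scanning the multiples of $U/|F|$ in $[0,2U]$, we find prices $\lambda_1=\lambda_2+U/|F|$ whose solutions, denoted $S_1$ and $S_2$, have sizes $k_1\le k<k_2$.

Put $\theta=(k_2-k)/(k_2-k_1)$. Since $\theta(k-k_1)=(1-\theta)(k_2-k)\le|F|$, inequality (13) gives
$$\theta\,\Phi(S_1)+(1-\theta)\,\Phi(S_2)\le6\kappa U.\tag{14}$$
If $\theta\ge1/2$, return $S_1$. Otherwise
$$\Phi(S_2)\le12\kappa U,\qquad\theta\big(\Phi(S_1)+\Phi(S_2)\big)\le6\kappa U.\tag{15}$$

**Step 3: rounding.** Treat $S_1$ and $S_2$ as disjoint, by copying common facilities. Order their union by increasing weight, breaking ties in a fixed way.

Each point $p$ has a cheapest facility in $S_1$ and a cheapest one in $S_2$. Let $\beta_p$ be the sum of these two connection costs. The later of the two facilities *owns* $p$.

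For each facility $j$ that owns a point, choose an owned point $p'$ with smallest $\beta_{p'}$. Let the *parent* $i$ of $j$ be the other facility of $p'$. Parents come earlier in the order, so this defines a rooted forest with bipartition $(S_1,S_2)$. By (12), every $p$ owned by $j$ satisfies
$$c_{ip}\le\kappa(c_{jp}+\beta_{p'})\le2\kappa\beta_p .$$
Also $c_{jp}\le\beta_p$. Hence every vertex cover of the forest serves each $p$ at cost at most $2\kappa\beta_p$.

Set $\gamma(i)=f_i\le U$ for $i\in S_1$. For $j\in S_2$, let $\gamma(j)$ be the sum of $2\kappa\beta_p$ over the points whose facility in $S_2$ is $j$. The total weight is at most $2\kappa(\Phi(S_1)+\Phi(S_2))$.

Apply Lemma 5 with $D=k_2-k$, so that $D/t=\theta$, and return $S=(S_2\setminus X)\cup N(X)$. This set is a vertex cover of size at most $k$. Only the points whose facility in $S_2$ lies in $X$ need to be reconnected. By (15),
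$$\Phi(S)\le\Phi(S_2)+\gamma\big(X\cup N(X)\big)\le12\kappa U+96\kappa^2U+U\le109\kappa^2U.\qquad∎$$

## F Analysis of Algorithm 2

Let $\mathrm{OPT}$ be the infimum of the partition loss.

**Lemma 6.** $\Phi^*\le5\cdot6^z\,\Gamma\cdot\mathrm{OPT}$.

*Proof.* Consider a cluster $Q$ of size $m$ with center $c$ in any solution. Let $a$ be a point of $Q$ nearest to $c$. Then
$$T:=\sum_{p\in Q}\mathrm{dist}(p,a)^z\le2^z\sum_{p\in Q}\mathrm{dist}(p,c)^z .$$
Open the facility $i$ at $a$ whose weight is $w(\lceil m/2\rceil)$. It has $s_i\le\lceil m/2\rceil$ and $w_i\le3^z\Gamma/g(m)$.

Fewer than $s_i$ points are strictly closer to $a$ than $r_i$. So at least $m/2$ points of $Q$ are at distance at least $r_i$ from $a$, and $mr_i^z\le2T$. Therefore
$$f_i+\sum_{p\in Q}c_{ip}\le w_i(T+2mr_i^z)\le5w_iT.$$
Summing over the clusters proves the lemma. ∎

**Lemma 7.** Steps 2–5 of Algorithm 2 are well defined. They return at most $|S|$ clusters, with partition loss at most $3^z\Gamma\,\Phi(S)$.

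*Proof.* Let $i(p)$ be the current facility of $p$, and put
$$\Psi=\sum_pw_{i(p)}\,\mathrm{dist}(p,a_{i(p)})^z.$$
If $i$ is the substitute of $j$, then $w_i=w_j$ and $\mathrm{dist}(p,a_i)\le\mathrm{dist}(p,a_j)+2r_j$. So after Step 3,
$$\Psi\le f(S)+3^z\sum_p\min_{j\in S}c_{jp}.$$

Suppose that Step 4 dissolves $j$. Kept balls of equal weight are disjoint. Hence every point of $B_j$ that lies in no kept ball of smaller weight was assigned to $j$ in Step 3, and it has not moved since. As $j$ holds fewer than $s_j/2$ points, more than $s_j/2$ points of $B_j$ lie in kept balls of smaller weight. The required matching therefore exists.

When $p$ moves from $j$ to $i$, the balls $B_j$ and $B_i$ meet, and $w_i\le w_j/3^z$. Thus
$$w_i\,\mathrm{dist}(p,a_i)^z\le\kappa w_i\big(\mathrm{dist}(p,a_j)^z+r_j^z+r_i^z\big)\le w_j\,\mathrm{dist}(p,a_j)^z+w_jr_j^z+\kappa w_ir_i^z .$$
So the move raises $\Psi$ by at most $w_jr_j^z+\kappa w_ir_i^z$.

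Facility $j$ sends fewer than $s_j$ points. Facility $i$ receives at most $s_i$ points, one for each $p'\in B_i$. Indeed, the kept balls containing $p'$ have distinct weights, and only the one whose weight is next above $w_i$ can use $p'$ to send a point to $i$.

Step 4 therefore raises $\Psi$ by at most $(1+\kappa)f(S)$. Since $2+\kappa\le3^z$, at the end $\Psi\le3^z\Phi(S)$.

A facility $i$ that is not dissolved ends with $m\ge s_i/2$ points, so $1/g(m)\le\Gamma/g(s_i)\le\Gamma w_i$. The partition loss is thus at most $\Gamma\Psi$. ∎

*Proof of Theorem 4.* Since $n>k$, the value $\Phi^*$ is positive. It is a sum of at most $2n$ opening and connection costs, so Step 1 tries some $U\in[\Phi^*,2\Phi^*]$. By Lemmas 4, 6 and 7, the output has at most $k$ clusters and loss at most
$$3^z\Gamma\cdot218\kappa^2\cdot5\cdot6^z\Gamma\cdot\mathrm{OPT}=2^{O(z)}\Gamma^2\cdot\mathrm{OPT}.$$
There are at most $n^2$ facilities, and every step takes polynomial time. ∎

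## G Hardness of the partition loss

*Proof of Theorem 5.* For some constant larger than $1$, it is NP-hard to approximate the vertex cover number $\tau$ of a 3-regular graph within that constant [5]. Let $G=(V,E)$ be such a graph with $\nu$ vertices, so that $|E|=3\nu/2$ and $\tau\ge\nu/2$. Put $k=2\nu$, $M=\nu^5$ and $\theta=\nu^{-3}$. All vectors $e_\bullet$ below are orthonormal.

For each vertex $v$, place two piles of $M$ points, within $M^{-2}$ of $e_v$ and of $e_v+(\theta/2)e_0$ respectively. For each edge $uv$, add the $\nu^2=\theta M$ *edge points* $e_u+e_v+e_{uv,l}$, $1\le l\le\nu^2$. An edge point is at distance $\sqrt2$ from $e_u$ and $e_v$, and at distance $2$ from the vector of any other vertex. It is at distance at least $1$ from every other input point.

We show that
$$\mathrm{OPT}=\theta\big(|E|/\sqrt2+\tau/4+o(\nu)\big),$$
which implies the theorem.

**Upper bound.** Merge the two piles of each vertex $v$ of a minimum cover into one cluster with center $e_v$. Add each edge point to the cluster of a covering endpoint. Every other pile is its own cluster. Up to lower-order terms, each merge costs $\theta/4$ and each edge costs $\theta/\sqrt2$.

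**Lower bound.** Take a solution of loss $O(\nu\theta)=O(\nu^{-2})$. By Markov's inequality, all but an $O(1/\nu)$ fraction of each cluster lies within $1/\nu$ of its center. So every cluster is either a single edge point or is *located at* a vertex $v$. The latter means that its center is within $O(1/\nu)$ of $e_v$, and that all but an $O(1/\nu)$ fraction of its points come from the piles of $v$.

Let $x_vM$ be the largest number of points from the piles of $v$ in one cluster located at $v$. If this number is below $M$, or there is no such cluster, set $x_v=1$. Put $y_v=1/x_v\in[1/2,1]$.

If $x_v>1$, that cluster contains $(x_v-1)M$ disjoint pairs with one point from each pile of $v$. These points contribute at least $(1-o(1))\,\theta(1-y_v)/2$ to the loss.

An edge point of $uv$ that is not a singleton contributes at least
$$(1-o(1))\min\{\sqrt2y_u,\sqrt2y_v,1\}/M.$$
There are at most $2\nu$ singletons. Hence the loss is at least $\theta(\Lambda(y)-o(\nu))$, where
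$$\Lambda(y)=\sum_{v\in V}\frac{1-y_v}2+\sum_{uv\in E}\min\{\sqrt2y_u,\sqrt2y_v,1\}.$$

The function $\Lambda$ is concave, so its minimum over $[1/2,1]^V$ is attained at a corner. At a corner, let $S=\{v:y_v=1/2\}$, and let $b$ be the number of edges that $S$ does not cover. Since $|S|+b\ge\tau$ and $1-1/\sqrt2>1/4$,
$$\Lambda(y)=\frac{|S|}4+\frac{|E|}{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)b\ \ge\ \frac{|E|}{\sqrt2}+\frac\tau4 .\qquad∎$$
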